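# Sharp Limits on Learning Linear Rankers via Minibatch Quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that must flag a fixed fraction $\tau$ of its inputs can be trained by replacing its threshold with a quantile of the scores in the current minibatch. For linear models, and for quantile estimators that commute with adding a constant, this substitution discards the location of each minibatch. We determine what that costs in Precision@K.

Fix $\tau$, and consider any learner that sees $T$ independent minibatches of $b$ examples in $\mathbb R^d$, each up to a translation. Its worst-case regret against the best linear scorer is at least of order $(b\min\{b,\log eT\})^{-1/2}$, while pooling the same data gives $O(\sqrt{d/(bT)})$. When $d,b,T\to\infty$ with $\log T=o(b)$, $d\le b^{1/4}$ and $d\log b=T^{o(1)}$, the minimax regret of such learners is
$$\Big(\frac\pi2+o(1)\Big)\sqrt{\frac{1-\tau}{\tau\,b\log T}}.$$
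It is attained by an objective that gives signed weights to the ranks within a minibatch.

## 1 Introduction

Many deployed classifiers work under a budget. A review team can inspect only so many transactions, and a laboratory can test only so many compounds. The relevant metric is then the precision among the top fraction $\tau$ of examples, or Precision@K. It is awkward to optimize because the threshold defining the top fraction depends on the whole distribution.

Mackey, Luo and Eban [11] remove this constraint by substitution. They write the threshold as a quantile of the scores, estimate it on each minibatch, and run stochastic gradient descent. For linear models and their convex surrogate, they bound the excess loss after $T$ steps with batch size $b$ by $O(\sqrt{\log(T/\delta)/b})+O(T^{-1/2})$, with probability $1-\delta$. The first term does not vanish with more training. Their framework leaves the estimator, the loss and the optimizer open, so one may ask how well the best choices could do on precision itself.

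The answer turns on a symmetry. Translating all features in a minibatch by one vector moves the scores and their quantile equally, so the loss does not change. The method therefore learns nothing directly about where one minibatch lies relative to another. We call any learner with this property *shift-invariant*, and allow it unlimited memory and computation.

We prove three things, for linear models, fixed $\tau$ and independent minibatches.

First, a shift-invariant learner with worst-case regret $\varepsilon$ needs $b\ge c/\varepsilon$ and $\log eT\ge c/(b\varepsilon^2)$, even in one dimension. Below batch size $\varepsilon^{-2}$, the number of steps must thus grow exponentially.

Second, this rate is attained when $d=1$ or $T\ge(d\log eb)^4$. The familiar $b^{-1/2}$ can be improved by a factor of order $\sqrt{\min\{b,\log eT\}}$, and by no more.

Finally, we find the leading constant. Suppose $b,T\to\infty$ with $\log T=o(b)$, $2\le d\le b^{1/4}$ and $d\log b=T^{o(1)}$. Then our bounds agree up to a factor $1-1/d-o(1)$, and so are exact when $d\to\infty$.

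These results concern precision, which is the target of [11]. They are not statements about the value of the surrogate loss.

## 2 Related Work

Kar, Narasimhan and Jain [7] prove uniform convergence at rate $b^{-1/2}$ for precision at the top and its surrogates, and the analysis of [11] follows theirs. The minibatch updates of [7] are also shift-invariant. Levy et al. [9] show that $b^{-1/2}$ is the worst-case bias of the plug-in estimate of a tail mean. Mácha, Adam and Šmídl [10] study the bias of minibatch thresholds, and reduce it by carrying one example into the next minibatch. These works analyze particular estimators. We know of no earlier lower bound covering all shift-invariant estimators and optimizers.

The closest rates come from estimating a population of coin biases from $b$ tosses of each of $T$ coins. Tian, Kong and Valiant [12] and Vinayak et al. [13] obtain the orders $1/b$ and $1/\sqrt{b\log T}$ in different regimes, and Lee and Kennedy [8] treat smooth populations. Our upper bound borrows from [13] the idea of writing a low-degree polynomial in a high-degree Bernstein basis. Their coefficient bound at degree $n$ is $\mathrm{poly}(b)\,e^{n^2/b}$. For the exact constant we need half that exponent and no polynomial loss in $b$. We get these from classical results of Favard [4] and Derriennic [3]. The polynomial structure of losses on several observations is studied in [2].

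Our lower bound requires a different argument, because the learner sees real-valued differences of features as well as labels. It is known that modulated band-limited functions can share their higher-order autocorrelations [14, 6], and the case $n\ge b$ of Lemma 1 adapts that idea. Hiding a high-frequency perturbation is also standard in deconvolution [1]. What we add is a quantitative bound governed by Fisher information, and a construction that turns it into a matching regret bound over all linear scorers.

## 3 Shift-Invariant Learners

Fix $\tau\in(0,1)$. Positive constants $c,C$ depend only on $\tau$ and may change between lines. An example is a pair $(X,Y)\in\mathbb R^d\times\{0,1\}$, where $X$ has a density.

**Definition 3.1.** For $w\ne0$ and $m\in(0,1)$, choose $t$ with $\Pr(w^\top X>t)=m$, and let
$$G(w,m)=\Pr(Y=1,\ w^\top X>t).$$
The *precision* of $w$ is $\mathrm{Prec}(w)=G(w,\tau)/\tau$. Its *regret* is $\sup_{v\ne0}\mathrm{Prec}(v)-\mathrm{Prec}(w)$.

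The function $G$ is continuous in $w$. It is nondecreasing and 1-Lipschitz in $m$.

**Definition 3.2.** The *view* of a minibatch $(X_i,Y_i)_{i\le b}$ is $(X_i-X_1,Y_i)_{i\le b}$. A *shift-invariant learner* is a possibly randomized map from the views of $T$ independent minibatches, each of $b$ i.i.d. examples, to a vector $\hat w\neq0$. We write $R_d(b,T)$ for the infimum, over such learners, of the worst-case expected regret.

**Proposition 1.** *Suppose a quantile estimator satisfies $\hat q(s_1+a,\dots,s_k+a)=\hat q(s_1,\dots,s_k)+a$. Consider minibatch losses*
$$L(w)=\sum_i l_{Y_i}\Big(w^\top X_i-\hat q\big((w^\top X_j)_{j\in A}\big)\Big),$$
*where $l_0,l_1$ are arbitrary, and the ranges of $i$ and $j$ are determined by positions and labels. Any learner that uses the data only through the $T$ functions $L(\cdot)$ is shift-invariant.*

*Proof.* Replacing each $X_i$ by $X_i-X_1$ subtracts $w^\top X_1$ from every score and from $\hat q$. So the function $L(\cdot)$ is determined by the view. ∎

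This covers the Precision@K algorithm of [11] with any step sizes, momentum, weight decay or restarts. The two samples it draws per step count as one minibatch. The point estimator and the convex lower-bound estimator of [11] satisfy the hypothesis. So does the kernel estimator, provided its weights are rescaled to sum exactly to one. Pairwise and softmax ranking losses on linear scores also give shift-invariant learners.

### 3.1 Labels with a hidden phase

Let $\varphi(x)=2(x-\sin x)/(\pi x^3)$. This is a positive density with Fourier transform $(1-|\xi|)_+^2$. Call a density $\rho$ *admissible* if $\rho=\varphi*\nu$ for some probability measure $\nu$. Its Fisher information is $I(\rho)=\int\rho'^2/\rho$.

For a frequency $n\ge1$ and a point $\theta\in\mathbb R$, define distributions $P^+$ and $P^-$ by
$$X\sim\rho,\qquad Y=\mathbf 1\{\pm\sin(n(X-\theta))>0\}.\tag{1}$$
Their true positive masses above $\theta$ differ by about $\pi\rho(\theta)/(2n)$. A learner who sees only differences can see the stripes in the labels. To tell the two signs apart, however, it must locate the stripes relative to $\rho$. We show that it cannot do so once $n$ exceeds roughly $\sqrt{bI(\rho)\log T}$.

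## 4 Estimating Precision from Minibatches

Fix $w$. Let $U$ be the fraction of the population that scores above $X$, so that $U$ is uniform on $[0,1]$. Put $\eta_w(u)=\Pr(Y=1\mid U=u)$. Then $\tau\,\mathrm{Prec}(w)=\int_0^\tau\eta_w$.

Sort a minibatch by decreasing score, and call the sorted labels $Y_{(1)},\dots,Y_{(b)}$. Let $B_{N,k}(u)=\binom Nk u^k(1-u)^{N-k}$. An example with $U=u$ has $\mathrm{Bin}(b-1,u)$ examples above it. Hence, for any weights $\beta_k$,
$$\mathbb E\,\frac1b\sum_{k=0}^{b-1}\beta_kY_{(k+1)}=\int_0^1\eta_w(u)\sum_{k=0}^{b-1}\beta_kB_{b-1,k}(u)\,du.\tag{2}$$
Counting the positives in the top $\tau b$ places corresponds to weights in $\{0,1\}$. This blurs the cutoff at $\tau$ over a width of order $b^{-1/2}$.

### 4.1 Signed rank weights

Weights of both signs can give a sharper cutoff. Write $u=\sin^2(\alpha/2)$ and $\tau=\sin^2(\alpha_0/2)$, with $\alpha,\alpha_0\in[0,\pi]$. For an integer $n\le b$, let
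$$K_n(u)=\frac{\alpha_0}\pi+\frac1n\sum_{j=1}^{n-1}\cot\Big(\frac{\pi j}{2n}\Big)\sin(j\alpha_0)\cos(j\alpha).$$
This is a polynomial in $u$ of degree less than $n$.

> **Algorithm A** (with parameter $n$)
>
> 1. Define $\beta_0,\dots,\beta_{b-1}$ by $K_n=\sum_k\beta_kB_{b-1,k}$.
> 2. Let $S(w)$ be the average of $\frac1b\sum_k\beta_kY_{(k+1)}$ over the $T$ minibatches. Break tied scores by the lexicographic order of the features.
> 3. Return a maximizer $\hat w\ne0$ of $S$.

The algorithm depends only on the views. We use it to establish the statistical limit, and do not claim that step 3 is efficient in high dimension.

## 5 Regret Bounds

Our main result identifies the leading constant. Proofs are in the Appendix.

**Proposition 2 (Exact constant).** *Let $b,T\to\infty$ with $\log T=o(b)$, $2\le d\le b^{1/4}$ and $d\log b=T^{o(1)}$. Put*
$$r=\frac\pi2\sqrt{\frac{1-\tau}{\tau\,b\log T}}.$$
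*Then*
$$\Big(1-\frac1d-o(1)\Big)r\le R_d(b,T)\le(1+o(1))\,r.$$
*The upper bound is achieved by Algorithm A.*

Up to constants, the lower bound needs no relation between the parameters.

**Proposition 3 (All batch sizes).** *Let $\Lambda=\min\{b,\log eT\}$.*

1. *For all $d,b,T\ge1$, we have $R_d(b,T)\ge c/\sqrt{b\Lambda}$. For $d=1$, the same bound holds for precision at recall exactly $\tau$.*
2. *If $d=1$ or $T\ge(d\log eb)^4$, then $R_d(b,T)\le C/\sqrt{b\Lambda}$.*

The lower bounds on $R_d$ persist under the restriction $\|X\|\le1$. Each uses finitely many distributions, which can be conditioned on a large ball and rescaled. This changes the precisions and the laws of the views by arbitrarily little.

For comparison, maximizing empirical precision on the pooled sample has regret $O(\sqrt{d/(bT)})$, by the VC inequality. For $b\ge2$, the same order is available from views alone if consecutive minibatches share one marked example, since they can then be aligned.

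The propositions rest on four lemmas. The first two concern the distributions (1), with $\rho$ admissible, and their constants are absolute.

**Lemma 1.** *Let $Q^\pm$ be the law of one view under $P^\pm$. There is a law $Q^0$ such that, for all $0<\kappa\le1$,*
$$\mathrm{KL}(Q^\pm\,\|\,Q^0)\le\frac{2\exp\big(bI(\rho)\kappa^2+Cb\kappa^4\big)}{e^{2n\kappa}-1}.$$
*If $n\ge b$, then $Q^+=Q^-=Q^0$. Under all three laws the labels are independent fair coins.*

**Lemma 2.** *Under $P^\pm$, we have $|\mathbb E[(Y-\frac12)\mathbf 1\{X>t\}]|\le C/n$ for all $t$. At $t=\theta$ this expectation equals $\pm\Gamma$, where*
$$\Gamma=\frac{\pi\rho(\theta)}{4n}+O(n^{-2}).$$

The other two concern Algorithm A. Put $\beta_b=0$ and $V=\sum_{k=0}^{b-1}|\beta_k-\beta_{k+1}|$.

**Lemma 3.** *Let $b\ge16$, $\sqrt b\le n\le b/2$ and $\lambda=n^2/b$. Then*
$$\int_0^1|K_n-\mathbf 1_{[0,\tau]}|\le\frac{\pi\sqrt{\tau(1-\tau)}}{2n}+\frac{C\log n}{n^2},\qquad V\le C\lambda\exp\Big(\frac{\lambda}{2(1-n^2/b^2)}\Big).$$

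**Lemma 4.** *Let $H=2$ if $d=1$, and $H=(2bT)^{2d}$ otherwise. Then*
$$\mathbb E\sup_{w\neq0}|S(w)-\mathbb ES(w)|\le CV\sqrt{\frac{d\log 2H}{bT}}.$$

## 6 Conclusion

Substituting a minibatch quantile for the threshold has a statistical price that no choice of shift-invariant estimator or optimizer avoids. For linear models in the range of Proposition 3(2), $T$ minibatches of size $b$ give the accuracy that $b\min\{b,\log eT\}$ pooled examples give in one dimension.

The lower bounds are worst-case, and they assume linear scores and fresh minibatches. They do not cover reuse of examples, or methods that carry a threshold from one step to the next. The exact constant in fixed dimension remains open.

## A Proofs

### Proof of Proposition 2

**Upper bound.** By (2), $\mathbb ES(w)=\int\eta_wK_n$ for each fixed $w$. We also have $|\eta_w-\eta_{\hat w}|\le1$ and $S(\hat w)\ge S(w)$. Therefore
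$$\tau\,\mathbb E\,\mathrm{regret}(\hat w)\le\int_0^1|K_n-\mathbf 1_{[0,\tau]}|+2\,\mathbb E\sup_w|S(w)-\mathbb ES(w)|.\tag{3}$$
Fix $\delta\in(0,1)$ and take $n=\lfloor\sqrt{(1-\delta)b\log T}\rfloor=o(b)$. By Lemma 3, the first term is at most $(1+o(1))\tau r/\sqrt{1-\delta}$, and $V\le T^{(1-\delta)/2+o(1)}$. Since $d\log 2H=T^{o(1)}$, Lemma 4 bounds the second term by $T^{-\delta/2+o(1)}b^{-1/2}=o(r)$. Now let $\delta\to0$.

**Lower bound.** We hide one good coordinate among $d-1$ bad ones. We then add a few distant positives, which penalize every direction that is not close to a coordinate vector.

*Step 1: the density.* We want $\rho(\theta)^2/I(\rho)$ to be large. We therefore start from the asymmetric Laplace law, for which the sample quantile is the maximum likelihood estimate of location:
$$\nu_s(x)=s\tau(1-\tau)\begin{cases}e^{-s(1-\tau)x},&x\ge0,\\ e^{s\tau x},&x<0.\end{cases}$$
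It has mass $\tau$ on the positive axis and Fisher information $I=s^2\tau(1-\tau)$. Let $\rho=\varphi*\nu_s$. By Cauchy–Schwarz, $I(\rho)\le I$.

For $0<\epsilon<\frac12\min\{\tau,1-\tau\}$, put
$$a_*=1-\frac1{2d},\qquad \tau'=\frac{\tau-\epsilon a_*}{1-\epsilon},$$
and define $\theta$ by $\int_\theta^\infty\rho=\tau'$. Note that $|\tau'-\tau|\le2\epsilon$. As $s\to0$, the density $s^{-1}\rho(\cdot/s)$ tends to $\nu_1$ uniformly and in $L^1$. Given $\delta\in(0,1)$, we can thus fix $s$ and $\epsilon\le\delta$ so that $\rho(\theta)\ge(1-\delta)s\tau(1-\tau)$ for all $d$.

Take $n=(1+\delta)\sqrt{bI\log T}$ in (1). Lemma 2 gives
$$\frac{2\Gamma}\tau\ge\Big(\frac{1-\delta}{1+\delta}-o(1)\Big)r.\tag{4}$$
Apply Lemma 1 with $\kappa=n/(bI)\to0$. Here $n\kappa=bI\kappa^2=(1+\delta)^2\log T$ and $b\kappa^4=o(\log T)$. Hence
$$\mathrm{KL}(Q^\pm\|Q^0)\le T^{-(1+\delta)^2+o(1)}.\tag{5}$$

*Step 2: the core distributions.* For $k\le d$, define $P_k$ as follows. The label is a fair coin, and the coordinates of $X$ are independent given the label. The pair $(X^j,Y)$ has law $P^+$ for $j=k$ and law $P^-$ otherwise. Write $G_k$ for the function $G$ under $P_k$. By Lemma 2,
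$$G_k(e_k,\tau')=\frac{\tau'}2+\Gamma,\qquad G_k(e_j,\tau')=\frac{\tau'}2-\Gamma\quad(j\ne k).\tag{6}$$
The same lemma shows that the two class-conditional laws of a coordinate differ by at most $C/n$ on every half-line. Exchanging these laws one coordinate at a time, the two class-conditional probabilities of any halfspace differ by at most $Cd/n$. Thus
$$|G_k(w,m)-m/2|\le Cd/n\quad\text{for all }w,m.\tag{7}$$

Define a reference law for a view by drawing fair labels, and then drawing each coordinate independently from $Q^0$ conditioned on those labels. By the chain rule and (5), the divergence of $T$ views under $P_k$ from $T$ reference views is at most $dT^{1-(1+\delta)^2+o(1)}\to0$. By Pinsker's inequality, the laws of the $T$ views under $P_1,\dots,P_d$ are all within $o(1)$ of a single law in total variation.

*Step 3: guard directions.* Let $0<\zeta\le1/(8d^2)$, and let $U_j$ be the set of unit vectors within distance $4\zeta d$ of $e_j$. These sets are disjoint. By continuity, we may take $\zeta$ so small that
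$$|G_k(w,\tau')-G_k(e_j,\tau')|\le n^{-2}\quad\text{for all }j,k\text{ and }w\in U_j.\tag{8}$$
Consider the $2d$ vectors $v=\zeta\mathbf 1\pm e_j$, where $\mathbf 1$ is the all-ones vector. Say that a unit vector $w$ *rejects* $v$ if $w^\top v\le-\zeta/2$. We claim that every $w$ rejects at least one of these vectors, and that every $w\notin\bigcup_jU_j$ rejects at least two.

Since $|w^\top\mathbf 1|\le\sqrt d$, each coordinate with $|w_j|\ge2\zeta\sqrt d$ yields a rejected vector. The remaining coordinates have total norm at most $2\zeta d<1$, so at least one coordinate is this large. If only coordinate $j$ is, then $w$ lies within $4\zeta d$ of $e_j$ or of $-e_j$. In the second case $w^\top\mathbf 1\le-1/2$, so $w$ rejects a vector from each of the $d\ge2$ pairs. This proves the claim.

*Step 4: the hard distributions.* Under $\tilde P_k$, an example is drawn from $P_k$ with probability $1-\epsilon$. Otherwise it is a *guard*, with $Y=1$ and $X=Mv+\sqrt M Z$. Here $v$ is uniform on the $2d$ vectors, and $Z$ is standard Gaussian. The scale $M$ is chosen after all other parameters.

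Take a unit vector $w$, and let $t$ be its threshold for rate $\tau$ under $\tilde P_k$. Let $a$ be the fraction of guards above $t$. The fraction of core examples above $t$ is then $m=(\tau-\epsilon a)/(1-\epsilon)$, and
$$\tau\,\mathrm{Prec}(w)=\epsilon a+(1-\epsilon)\,G_k\Big(w,\frac{\tau-\epsilon a}{1-\epsilon}\Big).$$
The right side is nondecreasing and Lipschitz in $a$.

Since $m$ stays in a compact subset of $(0,1)$, the threshold $t$ is bounded uniformly in $w$ and $M$. So as $M\to\infty$, guards with a rejected $v$ fall below $t$ with probability tending to one, uniformly in $w$. Up to errors that vanish as $M\to\infty$, we therefore have $a\le a_*$ everywhere, $a\le a_*-1/(2d)$ outside $\bigcup_jU_j$, and $a=a_*$ at $e_k$.

Put $g=(\tau+\epsilon a_*)/2$. For large $M$, (6)–(8) give
$$\begin{aligned}
\tau\,\mathrm{Prec}(e_k)&\ge g+(1-\epsilon)\Gamma-n^{-2},\\
\tau\,\mathrm{Prec}(w)&\le g-(1-\epsilon)\Gamma+2n^{-2}&&(w\in U_j,\ j\ne k),\\
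\tau\,\mathrm{Prec}(w)&\le g-\epsilon/(4d)+Cd/n&&(w\notin\textstyle\bigcup_jU_j).
\end{aligned}$$
Because $d^2\le\sqrt b=o(n)$, the third bound is eventually smaller than the second. Every unit $w\notin U_k$ then has regret at least $(2(1-\epsilon)\Gamma-3n^{-2})/\tau$.

*Step 5: guards do not reveal $k$.* Condition on which positions of a minibatch hold guards. If all do, the view does not depend on $k$. Otherwise, express the view through differences from the first core point $X_*$.

A guard then appears as $Mv+\sqrt MZ-X_*$. Given the core points, deleting the term $-X_*$ changes its law by at most $\min\{1,\|X_*\|/\sqrt M\}$ in total variation. Take $M$ so large that the expected sum of these errors over all minibatches is at most $1/n$. After the deletion, the views can be simulated from $T$ views of $P_k$ without knowing $k$.

By Step 2, the laws of any learner's output under $\tilde P_1,\dots,\tilde P_d$ are all within $o(1)$ of a single law. The sets $U_k$ are disjoint. So for some $k$, the event $\hat w/\|\hat w\|\in U_k$ has probability at most $1/d+o(1)$ under $\tilde P_k$. With (4), this gives
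$$R_d(b,T)\ge\Big(1-\frac1d-o(1)\Big)\frac{(1-\delta)^2}{1+\delta}\,r.$$
Letting $\delta\to0$ completes the proof. ∎

### Proof of Proposition 3

**Part 1.** Take $\rho=\varphi$, and define $\theta$ by $\int_\theta^\infty\varphi=\tau$. For a large constant $A$, choose $n\in[A\sqrt{b\Lambda},\,A\sqrt{b\Lambda}+C]$ with $n\theta\in2\pi\mathbb Z$. Let $(X^1,Y)$ have law $P^\pm$, and let any other coordinates be independent standard Gaussians. By Lemma 2, $\Gamma\ge c/n$ when $A$ is large.

If $\Lambda=b$, then $n\ge b$ and the views have the same law under both signs. Otherwise, Lemma 1 with $\kappa=\sqrt{\Lambda/b}$ gives
$$\mathrm{KL}(Q^\pm\|Q^0)\le\frac{2e^{C\Lambda}}{e^{2A\Lambda}-1}\le\frac1{8T}$$
for large $A$. In both cases, Pinsker's inequality puts the two laws of the $T$ views within total variation $1/2$.

The two distributions differ by flipping the labels. So $\mathrm{Prec}^+(w)+\mathrm{Prec}^-(w)=1$ for every $w$. They are also exchanged by reflecting the first coordinate, since $\varphi$ is even and $n\theta\in2\pi\mathbb Z$. Therefore
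$$\mathrm{Prec}^+(e_1)=\mathrm{Prec}^-(-e_1)=\tfrac12+\Gamma/\tau.$$
The two regrets of any $w$ are thus nonnegative and sum to at least $2\Gamma/\tau$. The two expected regrets of any learner then sum to at least $\Gamma/\tau$, which proves the bound.

Now let $d=1$ and fix the recall at $\tau$. Under $P^+$, the scorer $x$ with threshold $\theta$ has recall $\tau+2\Gamma$ and false positive rate $\tau-2\Gamma$. For the scorer $-x$ these two values are exchanged. By monotonicity, at recall $\tau$ their false positive rates are at most $\tau-2\Gamma$ and at least $\tau+2\Gamma$, respectively. Their precisions differ by at least
$$\frac{\tau}{2\tau-2\Gamma}-\frac\tau{2\tau+2\Gamma}\ge\frac\Gamma\tau.$$
Under $P^-$ the roles are reversed, so the same testing argument applies.

**Part 2.** We may assume $b\ge16$. Take $n=\lceil\sqrt{b\max\{1,\Lambda/16\}}\,\rceil$. Then $\sqrt b\le n\le b/2$ and $\lambda\le2\max\{1,\Lambda/16\}$. Lemma 3 bounds the first term of (3) by $C/\sqrt{b\Lambda}$, and gives $V\le Ce^\lambda\le CT^{1/8}$.

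The assumption on $d$ gives $\sqrt{d\log 2H}\le CT^{1/4}\sqrt{\log eT}$. By Lemma 4, the second term of (3) is at most
$$CT^{-1/8}\sqrt{\frac{\log eT}b}\le\frac C{\sqrt{b\Lambda}}.\qquad∎$$

### Proof of Lemma 1

The function $\varphi$ is entire. For real $x$ and complex $|z|\le2$, it satisfies $\varphi(x)\ge c/(1+x^2)$ and $|\varphi(x+z)|\le C/(1+x^2)$. An admissible $\rho$ is therefore analytic in the strip $|\operatorname{Im}z|<2$, with
$$|\rho(x+z)|\le C\rho(x)\qquad(|z|<2).\tag{9}$$
Cauchy's estimate gives $|\rho'|,|\rho''|\le C\rho$. Also $\rho$ tends to zero at infinity, and its Fourier transform vanishes for $|\xi|\ge1$.

Define
$$J(\kappa)=\int\frac{\rho(x+i\kappa)\rho(x-i\kappa)}{\rho(x)}\,dx.$$
By (9), $J$ is even, analytic and bounded on $|\kappa|<2$. Its quadratic coefficient is $\int(\rho'^2/\rho-\rho'')=I(\rho)$. Hence, for $0<\kappa\le1$,
$$\int\frac{|\rho(x+i\kappa)|^2}{\rho(x)}\,dx=J(\kappa)\le1+I(\rho)\kappa^2+C\kappa^4.\tag{10}$$

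Let $D=(X_j-X_1)_{j\le b}$ and $\Phi=nX_1\bmod2\pi$. The view is a function of $(D,\Phi)$, and changing the sign in (1) amounts to adding $\pi$ to $\Phi$. Define $Q^0$ by replacing $\Phi$ with an independent uniform angle $\Psi$. This gives the same law for both signs.

The angle $nX\bmod2\pi$ is uniform, because its nonzero Fourier coefficients vanish. So the labels are independent fair coins under $Q^\pm$, for every value of $\theta$. The pair $(D,\Psi)$ has the law of $(D,\Phi+\Psi)$. Thus $Q^0$ is an average of such laws over $\theta$, and its labels are also independent and fair.

Given $D$, the density of $X_1$ is proportional to $h(x)=\prod_{j\le b}\rho(x+D_j)$. Put $c_m(D)=\mathbb E[e^{im\Phi}\mid D]$. The Fourier transform of $h$ is continuous and supported in $[-b,b]$. If $n\ge b$, then $c_m=0$ for all $m\ne0$, and so $Q^\pm=Q^0$.

For general $n$ and $m\ge1$, (9) lets us move the line of integration:
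$$\int h(x)e^{imnx}dx=e^{-mn\kappa}\int h(x+i\kappa)e^{imnx}dx.$$
Consequently
$$|c_m(D)|\le e^{-mn\kappa}\;\mathbb E\Big[\prod_{j\le b}\frac{|\rho(X_j+i\kappa)|}{\rho(X_j)}\;\Big|\;D\Big].$$
Jensen's inequality and independence give $\mathbb E|c_m(D)|^2\le e^{-2mn\kappa}J(\kappa)^b$. By Parseval's identity, the $\chi^2$ divergence of $(D,\Phi)$ from $(D,\Psi)$ equals
$$\sum_{m\ne0}\mathbb E|c_m(D)|^2\le\frac{2J(\kappa)^b}{e^{2n\kappa}-1}.$$
The lemma follows from (10), the inequality $\mathrm{KL}\le\chi^2$, and data processing. ∎

### Proof of Lemma 2

Let $s_0=\operatorname{sign}\sin$, so that $Y-\frac12=\pm\frac12s_0(n(X-\theta))$ almost surely. The mean-zero periodic antiderivative of $s_0$ is $s_1(x)=|x|-\pi/2$ on $[-\pi,\pi]$. It has a bounded antiderivative in turn. Integrating by parts twice, and using $|\rho'|,|\rho''|\le C\rho$ and $\rho\le\sup\varphi$, we get
$$\int_t^\infty\rho(x)\,s_0(n(x-\theta))\,dx=-\frac{\rho(t)\,s_1(n(t-\theta))}n+O(n^{-2}).$$
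Both claims follow, since $s_1(0)=-\pi/2$. ∎

### Proof of Lemma 3

Let $\mu(x)=\frac{\pi x}2\cot\frac{\pi x}2$ for $|x|\le1$, and $\mu(x)=0$ otherwise. Define
$$\sigma(t)=\sum_{j\ge1}\frac{\sin jt}j,\qquad\sigma_n(t)=\sum_{j\ge1}\mu(j/n)\frac{\sin jt}j,\qquad\psi=\sigma-\sigma_n.$$
We use two classical results.

* **Favard's approximation** [4]: $\int_{-\pi}^\pi|\psi|=\pi^2/(2n)$.
* **The Durrmeyer spectrum** [3]: let $\mathcal Mf=(N+1)\sum_k\langle f,B_{N,k}\rangle B_{N,k}$ on $L^2[0,1]$. The Legendre polynomial of degree $j\le N$ is an eigenfunction of $\mathcal M$, with eigenvalue $\prod_{i=1}^j\frac{N+1-i}{N+1+i}$.

*Decay estimates.* Suppose $f$ is absolutely continuous, vanishes at infinity, and has a derivative of bounded variation. The second differences of $f(j/n)$ then have absolute sum at most $C_f/n$. Summing by parts twice gives
$$\Big|\sum_{j\in\mathbb Z}f(j/n)e^{ijt}\Big|\le\frac{C_f}{nt^2}\qquad(0<|t|\le\pi).$$
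Apply this to $(1-\mu(x))/x$, to $\mu(x)$ and to $x\mu(x)$. With the trivial bounds near $t=0$, we obtain
$$|\psi(t)|\le\frac C{n^2t^2},\qquad|\sigma_n'(t)+\tfrac12|\le\frac{Cn}{1+n^2t^2},\qquad|\sigma_n''(t)|\le\frac{Cn^2}{1+n^2t^2}.\tag{11}$$

*Approximation error.* Write $W(\alpha)=K_n(u)$. Then
$$W(\alpha)=\frac{\alpha_0+\sigma_n(\alpha+\alpha_0)-\sigma_n(\alpha-\alpha_0)}\pi.$$
The same expression with $\sigma$ in place of $\sigma_n$ equals $\mathbf 1\{\alpha<\alpha_0\}$ for $\alpha\ne\alpha_0$. Since $\psi$ is odd and $du=\frac12\sin\alpha\,d\alpha$,
$$\begin{aligned}\int_0^1|K_n-\mathbf 1_{[0,\tau]}|&\le\frac1{2\pi}\int_{-\pi}^\pi|\psi(t)|\,|\sin(\alpha_0+t)|\,dt\\&\le\frac{\pi\sin\alpha_0}{4n}+\frac1{2\pi}\int_{-\pi}^\pi|t\psi(t)|\,dt.\end{aligned}$$
The last integral is $O(n^{-2}\log n)$, by Favard's identity on $|t|\le1/n$ and by (11) elsewhere. As $\sin\alpha_0=2\sqrt{\tau(1-\tau)}$, the first claim follows.

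*A coefficient bound.* Put $N=b-2$. Let $F=\sum_kf_kB_{N,k}$ have degree less than $n$, and let $\tilde F$ be the polynomial of degree less than $n$ with $\mathcal M\tilde F=F$. Then $f_k=(N+1)\langle\tilde F,B_{N,k}\rangle$, so
$$\frac1{N+1}\sum_kf_k^2=\langle\tilde F,F\rangle\le A_n\|F\|_2^2,\qquad A_n=\prod_{i=1}^{n-1}\frac{b-1+i}{b-1-i}.\tag{12}$$
The inequality $\log\frac{1+x}{1-x}\le\frac{2x}{1-x^2}$ gives $\log A_n\le\lambda/(1-n^2/b^2)$.

*Norms of the derivative.* Let $F_1=K_n'$. The chain rule gives
$$F_1=\frac{2W'}{\sin\alpha},\qquad u(1-u)F_1'=W''-\tfrac12F_1\cos\alpha.$$
Put $\omega=1/(1+n^2(\alpha-\alpha_0)^2)$. The distance from $\alpha+\alpha_0$ to $2\pi\mathbb Z$ is at least $|\alpha-\alpha_0|$. So (11) gives $|W'|\le Cn\omega$ and $|W''|\le Cn^2\omega$.

Fix a closed interval inside $(0,\pi)$ with $\alpha_0$ in its interior. On this interval, $|F_1|\le Cn\omega$ and $|u-\tau|\le|\alpha-\alpha_0|$. Outside it, $|W'|\le C/n$ and $|W''|\le C$. Since $W'(0)=W'(\pi)=0$, we also have $|F_1|\le C$ there, and so $F_1^2\,du=|F_1W'|\,d\alpha\le(C/n)\,d\alpha$. Integrating over both regions,
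$$\|F_1\|_2^2\le Cn,\qquad\|(u-\tau)F_1\|_2^2\le C/n,\qquad\|u(1-u)F_1'\|_2^2\le Cn^3.\tag{13}$$

*Variation of the weights.* In the basis $B_{N,k}$, the coefficients of $F_1$ are $\gamma_k=(b-1)(\beta_{k+1}-\beta_k)$. The identity $u(1-u)B_{N,k}'=(k-Nu)B_{N,k}$ shows that
$$F_2=N(u-\tau)F_1+u(1-u)F_1'$$
has coefficients $(k-N\tau)\gamma_k$. Both polynomials have degree less than $n$. By Cauchy–Schwarz, (12) and (13),
$$\begin{aligned}\Big(\sum_k|\gamma_k|\Big)^2&\le\sum_k\frac1{1+(k-N\tau)^2/b}\;\sum_k\Big(1+\frac{(k-N\tau)^2}b\Big)\gamma_k^2\\&\le C\sqrt b\cdot bA_n\Big(n+\frac bn+\frac{n^3}b\Big)\\&\le Cb^2\lambda^{3/2}A_n.\end{aligned}$$
Finally, $|\beta_{b-1}|=|W(\pi)|\le C$ by (11). Hence $V\le C\lambda\sqrt{A_n}$, which is the second claim. ∎

### Proof of Lemma 4

For a minibatch $Z$, let $N_k(w,Z)$ count the positives in the top $k$ places. Summation by parts writes the contribution of $Z$ to $S$ as
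$$s(w,Z)=\frac1b\sum_{k=1}^b(\beta_{k-1}-\beta_k)N_k(w,Z).$$
Let $Z_1',\dots,Z_T'$ be independent copies of the minibatches $Z_1,\dots,Z_T$. Almost surely the $2bT$ points are distinct. Lexicographic tie-breaking agrees with a small perturbation of $w$, so it suffices to consider $w$ with no ties on these points. Such $w$ induce at most $H$ orderings, one for each cell of an arrangement of $\binom{2bT}2$ hyperplanes through the origin.

Let $\Delta_t$ be the largest difference between the empirical measures of $Z_t$ and $Z_t'$ on sets of the form $E\times\{0,1\}$ or $E\times\{1\}$, where $E$ is a halfspace. For a class of VC dimension $v$, the expected squared uniform deviation of a sample of size $b$ is at most $Cv/b$ [5]. Hence $\mathbb E\Delta_t^2\le Cd/b$.

Choose a halfspace with normal $w$ that contains exactly the top $k$ points of $Z_t$. It contains the top $k'$ points of $Z_t'$, where $|k-k'|\le b\Delta_t$. The numbers of positives it contains in the two minibatches also differ by at most $b\Delta_t$. Thus $|N_k(w,Z_t)-N_k(w,Z_t')|\le2b\Delta_t$, and
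$$|s(w,Z_t)-s(w,Z_t')|\le2V\Delta_t.$$

Now symmetrize with independent signs $\xi_t$, and apply the maximal inequality for $2H$ sub-Gaussian sums:
$$\begin{aligned}\mathbb E\sup_w|S(w)-\mathbb ES(w)|&\le\frac1T\,\mathbb E\sup_w\Big|\sum_t\xi_t\big(s(w,Z_t)-s(w,Z_t')\big)\Big|\\&\le\frac{2V\sqrt{2\log 2H}}T\;\mathbb E\Big(\sum_t\Delta_t^2\Big)^{1/2}\\&\le CV\sqrt{\frac{d\log 2H}{bT}}.\qquad∎\end{aligned}$$
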